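# SHARP INERTIA THRESHOLDS FOR POLYLOGARITHMIC COMPLEXITY OF ADAPTIVE PROJECTION AND CONTRACTION METHODS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far adaptive parameters can accelerate the Mann-type inertial projection and contraction iteration on solvable Lipschitz pseudomonotone variational inequalities in a fixed dimension $m\ge3$. The parameters are chosen by a deterministic rule, the step sizes are bounded, and the inertial parameters lie in $[0,\phi]$. The optimal worst-case number of iterations needed to produce an iterate with residual $\varepsilon$ is at least of order $1/\varepsilon$ if $\phi\le1/2$. It is $\Theta(\log^2(1/\varepsilon))$ if $1/2<\phi<\infty$, and $\Theta(\log(1/\varepsilon))$ if $\phi=\infty$. Without the Mann anchor, but with inertia of both signs, the same two logarithmic rates hold above the sharp threshold $\phi=1$, and the whole sequence converges. The rules need neither the Lipschitz constant nor an error bound. They use exact arithmetic, and the constants in the upper bounds are exponential in $m$.

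**Keywords.** Adaptive parameters; Inertial method; Iteration complexity; Projection and contraction method; Pseudomonotone variational inequality.

## 1. Introduction

Consider a nonempty closed convex set $\mathscr X\subset\mathbb R^m$ and a mapping $Q:\mathbb R^m\to\mathbb R^m$. The associated variational inequality problem is to

$$\text{find } b^*\in\mathscr X \text{ such that } \langle Qb^*,b-b^*\rangle\ge0,\quad\forall b\in\mathscr X. \tag{VIP}$$

We write $\Omega$ for its solution set and measure accuracy by $\operatorname{res}(b)=\|b-P_{\mathscr X}(b-Qb)\|$. Problems with pseudomonotone $Q$ include convex minimization, convex–concave games and many fractional programs.

The extragradient method [1] solves such problems with two projections per iteration, and the projection and contraction method [2, 3] needs only one. Inertial extrapolation [4, 5] was added to the latter in [6]. Tan and Qin [7, Algorithm 3.2] combined it with adaptive step sizes and a Mann-type step anchored at the origin. With their factor $\beta$ absorbed into $\lambda_n$, their iteration is

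$$\begin{cases}
a_n=b_n+\phi_n(b_n-b_{n-1}),\\
g_n=P_{\mathscr X}(a_n-\lambda_nQa_n),\\
d_n=a_n-\eta\omega_n\upsilon_n,\\
b_{n+1}=(1-\chi_n-\tau_n)a_n+\tau_nd_n,
\end{cases}\tag{1.1}$$

where $\eta\in(0,2)$ is fixed and

$$\upsilon_n=a_n-g_n-\lambda_n(Qa_n-Qg_n),\qquad \omega_n=\frac{\langle a_n-g_n,\upsilon_n\rangle}{\|\upsilon_n\|^2}.$$

We put $\omega_n=1$ if $\upsilon_n=0$. They proved convergence to the minimum-norm solution and observed numerically that inertia matters, but obtained no rate.

The general rates known for methods of this kind are polynomial. Extragradient methods need $O(\varepsilon^{-2})$ iterations on pseudomonotone problems [8], and anchoring gives $O(\varepsilon^{-1})$ on unconstrained convex–concave problems [9]. For gradient descent, the silver schedule [10] improves the exponent and is optimal among predetermined schedules [11], although adaptive steps can beat it [12]. Nearly linear rates have been obtained under additional structure, such as a decomposition into well-conditioned blocks [13] or fourth-order growth [14]. Cutting-plane methods have logarithmic complexity without such structure [15, 16], but they move freely in space, whereas (1.1) can only combine two iterates with the current direction. This leads to the following question. *How fast is (1.1) when its scalars are chosen as well as possible from the observed data, and how much of that speed is due to inertia?*

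Fix $\Lambda\ge1$. A *rule* is a deterministic procedure that chooses $\phi_n$ and $\lambda_n\in(0,\Lambda]$ from everything computed so far. After $d_n$ has been computed, it chooses $\chi_n,\tau_n\ge0$ with $\chi_n+\tau_n\le1$. For $\phi\in[0,\infty]$, we consider two families:

- *Mann-type rules with cap $\phi$*, for which $0\le\phi_n\le\phi$;
- *anchor-free rules with cap $\phi$*, for which $\chi_n=0$ and $|\phi_n|\le\phi$.

The parameter choices of [7] are Mann-type rules for a suitable $\Lambda$. We do not impose the further conditions of [7], such as $\chi_n\to0$, $\inf\tau_n>0$ and the damping of $\phi_n$. Negative inertia has been used for games in [17].

Let $N(\varepsilon)$ be the least $N$ for which some rule in the family, started from $b_0=b_1=0$, guarantees $\min_{n\le N}\operatorname{res}(b_n)\le\varepsilon$ whenever $Q$ is $1$-Lipschitz and pseudomonotone and $\Omega$ meets the closed unit ball. For fixed $m\ge3$ we prove the following classification.

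| $N(\varepsilon)$ | Mann-type rules | Anchor-free rules |
|---|---|---|
| between two powers of $1/\varepsilon$ | $\phi\le1/2$ | $\phi\le1$ |
| $\Theta(\log^2(1/\varepsilon))$ | $1/2<\phi<\infty$ | $1<\phi<\infty$ |
| $\Theta(\log(1/\varepsilon))$ | $\phi=\infty$ | $\phi=\infty$ |

In more detail, our contributions are these.

(1) Any cap above $1/2$ gives (1.1) polylogarithmic complexity on all solvable Lipschitz pseudomonotone problems in $\mathbb R^m$. Selected iterates converge to the minimum-norm solution (Theorem 3.1).

(2) With signed, uncapped inertia and no anchor, the whole sequence converges. The least residual so far decreases R-linearly, with a ratio that depends only on $m$ (Theorem 3.2).

(3) For step sizes bounded by $\Lambda$ and $m\ge3$, both thresholds and both powers of the logarithm are optimal (Theorem 4.1).

The main step is to show that (1.1) can reach, to high accuracy, any point in the span of a chain of directions seen earlier. Its compute-and-uncompute structure is borrowed from reversible computation [18], and storing data in a lower-order term resembles the approximation technique of [19]. The targets are chosen by a centre-of-gravity method (see [20]) with a Gaussian weight, as in [21]. Cuts obtained from an extragradient step appear in [16].

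These results describe what the iteration can achieve and are not proposed as practical algorithms. The rules store past data, compute barycentres and use exact arithmetic. They do not improve the oracle complexity of cutting-plane methods.

Section 2 collects the tools. Section 3 constructs and analyzes the rules, Section 4 gives the examples that prove optimality, and Section 5 concludes.

## 2. Preliminaries

The metric projection satisfies

$$\langle b-P_{\mathscr X}(b),a-P_{\mathscr X}(b)\rangle\le0,\quad\forall b\in\mathbb R^m,\ a\in\mathscr X.\tag{2.1}$$

The quotient $\|b-P_{\mathscr X}(b-\lambda Qb)\|/\lambda$ is nonincreasing in $\lambda>0$ (see [22]). Hence

$$\operatorname{res}(b)\le\lambda^{-1}\|b-P_{\mathscr X}(b-\lambda Qb)\|,\quad 0<\lambda\le1.\tag{2.2}$$

We call $Q$

(1) *$L$-Lipschitz* if $\|Qb-Qa\|\le L\|b-a\|$ for all $a,b\in\mathbb R^m$;

(2) *pseudomonotone on $\mathscr X$* if $\langle Qb,a-b\rangle\ge0$ implies $\langle Qa,a-b\rangle\ge0$ for all $a,b\in\mathscr X$.

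For such $Q$, the set $\Omega$ is closed and convex [23], and it is the zero set of the continuous function $\operatorname{res}$.

Let $V$ be a Euclidean space of dimension $k\ge1$, and let $\mu$ be the measure on $V$ with density $e^{-\kappa\|u\|^2}$, where $\kappa>0$. The *$\kappa$-barycentre* of a closed convex set $K\subset V$ with nonempty interior is $y=\mu(K)^{-1}\int_Ku\,d\mu$. We use Grünbaum's inequality for log-concave measures.

**Lemma 2.1** ([24])**.** *Every closed half-space $H$ with $y$ on its boundary satisfies $e^{-1}\mu(K)\le\mu(K\cap H)\le(1-e^{-1})\mu(K)$.*

**Lemma 2.2.** *For every $z\in K$, one has $\langle y,y-z\rangle\le k/(2\kappa)$.*

*Proof.* For $0<s\le1$, the set $z+s(K-z)$ lies in $K$. Its measure

$$I(s)=s^k\int_Ke^{-\kappa\|z+s(u-z)\|^2}\,du$$

is therefore at most $I(1)$. Thus $0\le I'(1)=k\mu(K)-2\kappa\int_K\langle u,u-z\rangle\,d\mu$. Apply Jensen's inequality to the convex function $u\mapsto\langle u,u-z\rangle$. □

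## 3. Main Results

We construct one rule of each family. They share a search procedure and differ in how they carry out two elementary moves.

### 3.1. The Mann-type projection algorithm

Fix a base point $p$ and a step size $\lambda$. Write the current iterate as $b_n=p+w$, and call $w$ the *displacement*. Define

$$g(a)=P_{\mathscr X}(a-\lambda Qa),\qquad \upsilon(a)=a-g(a)-\lambda\big(Qa-Qg(a)\big),\qquad F(w)=\frac\eta8\,\upsilon(p+w).$$

The two moves are

$$\mathsf S(\alpha):\ w\mapsto\alpha w\quad(\alpha\in\mathbb R),\qquad\qquad \mathsf C(t):\ w\mapsto w-tF(w)\quad(t\ge0).$$

Lemma 3.1 below expresses them as iterations of (1.1).

The algorithm builds subspaces $V_0=\{0\}$ and $V_j=V_{j-1}\oplus\mathbb Rq_j$, where $q_j$ is a value of $F$ observed near a point $y_j\in V_{j-1}$. Given $\theta\in(0,1)$, put

$$\gamma_j=\theta^{\,2^{m-j+2}-3},\qquad\delta_j=\theta^2\gamma_j\qquad(0\le j\le m).$$

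Then

$$\gamma_j\le\theta,\qquad\gamma_{j-1}=\theta\gamma_j\delta_j.\tag{3.1}$$

For $v\in V_j$ we define a list of moves $\mathsf A_j(v)$, whose purpose is to add $v$ to the displacement. The list $\mathsf A_0(0)$ is empty. For $j\ge1$, write $v=v'+cq_j$ with $v'\in V_{j-1}$, and choose $s\in\{\delta_j,-\delta_j\}$ with $sc\le0$. Then $\mathsf A_j(v)$ executes, from left to right,

$$\mathsf S(s),\quad\mathsf A_{j-1}(y_j),\quad\mathsf C(-sc),\quad\mathsf A_{j-1}(sv'-y_j),\quad\mathsf S(1/s).\tag{3.2}$$

The displacement is thus shrunk, carried to $y_j$, given a small multiple of $q_j$, carried back and magnified.

---

**Algorithm 3.1**

**Initialization:** Take $\phi\in(1/2,\infty]$ and $b_0,b_1\in\mathbb R^m$. Set $p=0$.

**Iterative Steps:** For $i=1,2,\dots$, perform stage $i$ as follows.

**Step 1.** Set $M=2^{2^i}$, $\lambda=1/M$, $\theta=M^{-8}$, $\kappa=mi^4$, $k=0$ and $K=V_0$.

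**Step 2.** Let $y$ be the $\kappa$-barycentre of $K$ in $V_k$, with $y=0$ if $k=0$. Execute $\mathsf S(0)$, $\mathsf A_k(y)$, $\mathsf C(0)$. Let $x$ be the resulting displacement. The last move reveals $q=F(x)$.

**Step 3.** If $\|q\|\le M^{-3}$, output the iterate $p+x$ and end the stage.

**Step 4.** If $\operatorname{dist}(q,V_k)\ge\theta$, increase $k$ by one and set $(y_k,x_k,q_k)=(y,x,q)$, $V_k=V_{k-1}\oplus\mathbb Rq$ and $K=V_k$. Otherwise make the cut
$$K:=\{u\in K:\langle q,u-y\rangle\le0\}.$$

End the stage if Step 2 has been executed $17m^22^i$ times in it. Otherwise go to Step 2.

---

The move $\mathsf C(t)$ will use the weight $\tau_n=t/(8\omega_n)$. If this is not a number in $[0,1]$, we take $\tau_n=0$ and end the stage without output. When a cut is made, $\|q\|>\theta>\operatorname{dist}(q,V_k)$, so $q$ is not orthogonal to $V_k$. By Lemma 2.1, the set $K$ keeps a nonempty interior in $V_k$.

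The analysis uses two conditions.

(C1) The set $\mathscr X\subset\mathbb R^m$ is closed and convex, and $\Omega\ne\emptyset$.

(C2) The mapping $Q$ is $L$-Lipschitz on $\mathbb R^m$ and pseudomonotone on $\mathscr X$.

We first check that Algorithm 3.1 is an instance of (1.1).

**Lemma 3.1.** *Algorithm 3.1 is realized by a Mann-type rule with cap $\phi$. Stage $i$ takes $O(m^24^m4^i)$ iterations if $\phi<\infty$, and $O(m^22^m2^i)$ iterations if $\phi=\infty$. The implied constants depend only on $\phi$.*

*Proof.* Use $\lambda_n=\lambda$ throughout the stage. One iteration with $\phi_n=\chi_n=0$ and $\tau_n=t/(8\omega_n)$ performs $\mathsf C(t)$. All remaining iterations have $\tau_n=0$. For $\alpha\in[0,1]$, one iteration with $\phi_n=0$ and $\chi_n=1-\alpha$ performs $\mathsf S(\alpha)$.

After $\mathsf S(0)$, the last two iterates are $w$ and $0$. Then $\ell$ iterations with $\chi_n=0$ and a constant inertial parameter $\varphi$ lead to

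$$-(\varphi+\varphi^2+\dots+\varphi^\ell)\,w.$$

Call these $\ell+1$ iterations a *swing*.

If $1/2<\phi<\infty$, take $\varphi=\phi$ and fix $\ell$ so that $\sigma=\phi+\dots+\phi^\ell>1$. Let $h\ge0$ be the least integer with $\sigma^h\ge|\alpha|$ and $(-1)^h\alpha\ge0$. Then $\mathsf S(|\alpha|/\sigma^h)$ followed by $h$ swings performs $\mathsf S(\alpha)$ in $O(\log(2+|\alpha|))$ iterations.

If $\phi=\infty$, use a swing with $\ell=1$ and $\varphi=|\alpha|$, followed if necessary by one with $\ell=1$ and $\varphi=1$. This takes at most four iterations.

The list $\mathsf A_k(y)$ contains $2^{k-j}$ lists of level $j$, each with three moves of its own. Their scaling factors have modulus at most $1/\delta_j$, and $\log(1/\delta_j)=O(2^{m-j}2^i)$. Hence Step 2 takes $O(4^m2^i)$ iterations if $\phi<\infty$, and $O(2^m)$ if $\phi=\infty$. It is executed at most $17m^22^i$ times. □

The next three lemmas hold for any base point $p$. The first records standard properties of the projection and contraction direction.

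**Lemma 3.2.** *Suppose that* (C1) *and* (C2) *hold and $\lambda L\le1/2$. Then $\omega_n\in[1/2,2]$ whenever $\lambda_n=\lambda$, the map $F$ is $1$-Lipschitz, and*

$$\langle F(w),w-z\rangle\ge\|F(w)\|^2,\quad\forall w\in\mathbb R^m,\ z\in\Omega-p.\tag{3.3}$$

*If also $\lambda\le1$, then $\operatorname{res}(p+w)\le16\|F(w)\|/(\eta\lambda)$.*

*Proof.* Put $a=p+w$, $g=g(a)$, $\upsilon=\upsilon(a)$ and $e=a-g$. Since $\|\upsilon-e\|\le\|e\|/2$, we have

$$\|e\|\le2\|\upsilon\|,\qquad2\langle e,\upsilon\rangle\ge\|\upsilon\|^2.$$

These inequalities give the bounds on $\omega_n$ and, by (2.2), the bound on the residual.

The maps $I-\lambda Q$ and $g(\cdot)$ are $3/2$-Lipschitz, and $\upsilon=(I-\lambda Q)a-(I-\lambda Q)g$. So $\upsilon(\cdot)$ is $15/4$-Lipschitz, and $F$ is $1$-Lipschitz.

Let $b\in\Omega$. Then $\langle a-\lambda Qa-g,g-b\rangle\ge0$ by (2.1), and $\langle Qg,g-b\rangle\ge0$ by pseudomonotonicity. Therefore $\langle\upsilon,g-b\rangle\ge0$, and

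$$\langle\upsilon,a-b\rangle\ge\langle\upsilon,e\rangle\ge\|\upsilon\|^2/2.$$

Multiplying by $\eta/8$ and using $\eta<2$ gives (3.3). □

Put $\Delta=\operatorname{dist}(p,\Omega)$ and $\rho=\Delta+i^{-2}$. We call stage $i$ *regular* if

$$M\ge\max\{2L,\,16/\eta\}\quad\text{and}\quad i^4(\Delta+1)^2\le2^i.\tag{3.4}$$

In a regular stage, Lemma 3.2 applies, $M\ge16$, and $\theta\le i^{-2}\le\rho\le M$. Moreover, (3.3) gives $\|F(u)\|\le\|u\|+\Delta$, so

$$\|F(u)\|\le3\rho\quad\text{whenever }\|u\|\le2\rho.\tag{3.5}$$

The following lemma is the key to the upper bounds.

**Lemma 3.3.** *Suppose that* (C1) *and* (C2) *hold, that the stage is regular, and that*

$$\|y_j\|\le\rho,\qquad\|x_j-y_j\|\le\gamma_{j-1}\qquad(1\le j\le k).\tag{3.6}$$

*Let $0\le j\le k$, $v\in V_j$ and $\|v\|,\|w\|\le2\rho$. Then $\mathsf A_j(v)$ takes $w$ to a point within $\gamma_j$ of $w+v$. All its moves $\mathsf C(t)$ have $t\le1$, and all displacements between its moves, including the final one, have norm at most $5\rho$.*

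*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $w_1,\dots,w_5$ be the displacements after the five parts of (3.2). Put $\delta=\delta_j\le\theta^3$ and $t=-sc=\delta|c|$. Since $\operatorname{dist}(q_j,V_{j-1})\ge\theta$, we have

$$|c|\le2\rho/\theta,\qquad t\le2M\theta^2\le1/6.$$

Also $\delta\le1/6$, $\gamma_{j-1}\le\rho\delta$ by (3.1), and $\|q_j\|=\|F(x_j)\|\le3\rho$ by (3.5).

We have $w_1=sw$, so the induction hypothesis applies to the second part and gives

$$w_2=y_j+sw+e_1,\qquad\|e_1\|\le\gamma_{j-1}.$$

Consequently $\|w_2-y_j\|\le3\rho\delta$, $\|w_2-x_j\|\le4\rho\delta$ and $\|w_2\|\le3\rho/2$. Next, $w_3=w_2+scF(w_2)$, and

$$\|w_3\|\le\tfrac32\rho+3\rho t\le2\rho,\qquad\|sv'-y_j\|\le\delta\|v\|+t\|q_j\|+\rho\le2\rho.$$

The induction hypothesis therefore applies to the fourth part. It gives $w_4=w_3+sv'-y_j+e_2$ with $\|e_2\|\le\gamma_{j-1}$. The two occurrences of $y_j$ cancel, and division by $s$ yields

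$$w_5=w+v+c\big(F(w_2)-F(x_j)\big)+\frac{e_1+e_2}{s}.$$

Since $F$ is $1$-Lipschitz, (3.1) shows that

$$\|w_5-w-v\|\le\frac{2\rho}{\theta}\cdot4\rho\delta+\frac{2\gamma_{j-1}}{\delta}=(8\rho^2+2)\,\theta\gamma_j\le\gamma_j.$$

In particular, $\|w_5\|\le4\rho+\theta\le5\rho$. The bounds on the other moves and displacements follow from the estimates above and the induction hypothesis. □

**Lemma 3.4.** *Suppose that* (C1) *and* (C2) *hold. Every regular stage has an output $p+x$, and*

$$\operatorname{res}(p+x)\le1/M,\qquad\|x\|\le\Delta+2i^{-2}.\tag{3.7}$$

*For every $b\in\Omega$ with $\|p-b\|\le M$,*

$$\|p+x-b\|\le\|p-b\|+2i^{-2}.\tag{3.8}$$

*After each move of the stage, the displacement has norm at most $5\rho$.*

*Proof.* Let $Z=\{z\in\Omega-p:\|z\|\le M\}$. This set contains a point of norm $\Delta$. For $z\in Z$, let $\bar z$ be its orthogonal projection onto the current subspace $V_k$, and put

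$$D_z=\{u\in V_k:\|u-\bar z\|\le\theta\}.$$

We claim that whenever Step 2 begins, (3.6) holds and $D_z\subset K$ for all $z\in Z$. This is clear at the start of the stage.

Assume that the claim holds at some execution of Step 2. Since $y\in V_k$, Lemma 2.2 gives $\langle y,y-z\rangle=\langle y,y-\bar z\rangle\le1/(2i^4)$, which is also true for $k=0$. Equivalently,

$$\|y\|^2+\|y-z\|^2\le\|z\|^2+i^{-4},\quad\forall z\in Z.\tag{3.9}$$

In particular $\|y\|\le\rho$. Lemma 3.3 with $w=0$ gives $\|x-y\|\le\gamma_k\le\theta$ and the bound $5\rho$. The weights satisfy $0\le t/(8\omega_n)\le1/4$, so the stage is not interrupted.

If Step 4 enlarges the subspace, these estimates preserve (3.6), and the inclusion $D_z\subset K=V_k$ is trivial. If it makes a cut, then $\|q\|>M^{-3}$ and $\operatorname{dist}(q,V_k)<\theta$. For $u\in D_z$, inequality (3.3) gives

$$\begin{aligned}
\langle q,y-u\rangle&=\langle q,x-z\rangle+\langle q,y-x\rangle+\langle q,z-\bar z\rangle+\langle q,\bar z-u\rangle\\
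&\ge\|q\|^2-2\theta\|q\|-\theta M\ \ge\ \tfrac12M^{-6}-M^{-7}>0.
\end{aligned}$$

Thus $D_z$ survives the cut, and the claim follows.

We now count the cuts made for one value of $k\ge1$. Take $z\in Z$ with $\|z\|=\Delta$. The ball $D_z$ contains a cube of side $2\theta/\sqrt k$, and $\mu(V_k)=(\pi/\kappa)^{k/2}\le(2/\sqrt k)^k$. By (3.4),

$$\frac{\mu(K)}{\mu(V_k)}\ge\theta^ke^{-\kappa(\Delta+1)^2}\ge e^{-7m2^i}.$$

By Lemma 2.1, each cut multiplies $\mu(K)$ by at most $1-e^{-1}<e^{-7/16}$. Hence there are fewer than $16m2^i$ cuts for this $k$, and Step 2 is executed at most $16m2^i$ times with it. For $k=0$ it is executed once. Since $k\le m$ and $1+16m^22^i<17m^22^i$, the stage ends in Step 3.

Finally, Lemma 3.2 and (3.4) give $\operatorname{res}(p+x)\le16M^{-2}/\eta\le1/M$. The other two estimates follow from (3.9) and $\|x-y\|\le i^{-2}$. □

We can now prove the first main result.

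**Theorem 3.1.** *Suppose that* (C1) *and* (C2) *hold, let $\phi>1/2$, and let $b^*$ be the element of $\Omega$ of least norm. For every $\varepsilon\in(0,1)$, Algorithm 3.1 outputs an iterate with residual at most $\varepsilon$ within*

$$\begin{cases}C\,m^24^m\big(B+\log(1/\varepsilon)\big)^2,&\text{if }\phi<\infty,\\[2pt] C\,m^22^m\big(B+\log(1/\varepsilon)\big),&\text{if }\phi=\infty\end{cases}\tag{3.10}$$

*iterations of (1.1). Here $C$ depends only on $\phi$, and $B$ depends only on $\eta$ and on upper bounds for $L$ and $\|b^*\|$. The sequence of outputs converges to $b^*$.*

*Proof.* Since $p=0$, we have $\Delta=\|b^*\|$ in every stage. All stages $i\ge i_0$ are therefore regular, where $i_0$ depends only on $\eta$ and on upper bounds for $L$ and $\|b^*\|$.

Let $i\ge i_0$ be the least index with $2^{-2^i}\le\varepsilon$. Then $2^i\le2^{i_0}+2\log_2(1/\varepsilon)$. By Lemma 3.4, stage $i$ outputs an iterate with residual at most $\varepsilon$. Summing the bounds of Lemma 3.1 over the first $i$ stages gives (3.10).

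By (3.7), the outputs are bounded, and each of their cluster points is a solution of norm at most $\|b^*\|$. Since $\Omega$ is convex, the only such point is $b^*$. □

**Remark 3.1.** The iterates of Algorithm 3.1 return to the origin infinitely often. Unless $b^*=0$, the full sequence does not converge. The next algorithm removes this limitation.

### 3.2. The anchor-free projection algorithm

If the inertial parameter may be negative, the previous iterate can serve as the anchor. The base point can then move towards the solution set.

---

**Algorithm 3.2**

**Initialization:** Take $\phi\in(1,\infty]$ and $b_0=b_1=p\in\mathbb R^m$.

**Iterative Steps:** For $i=1,2,\dots$, perform stage $i$ of Algorithm 3.1 with base point $p$. If it has an output $p+x$ with $\|x\|\le i$, make one iteration with $\phi_n=\chi_n=\tau_n=0$ and set $p:=p+x$. Otherwise execute $\mathsf S(0)$.

---

**Lemma 3.5.** *Algorithm 3.2 is realized by an anchor-free rule with cap $\phi$, with the iteration counts of Lemma 3.1. During each move, the distances of $a_n$ and $b_n$ from $p$ do not exceed the larger of the norms of the initial and final displacements.*

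*Proof.* Between moves we maintain $(b_{n-1},b_n)=(p,p+w)$. This holds with $w=0$ at the start of each stage. An iteration with $\phi_n=-1$ and $\tau_n=0$ gives $b_{n+1}=p$. For $|\alpha|\le\phi$, the choice $\phi_{n+1}=-\alpha$ then gives $a_{n+1}=p+\alpha w$.

Taking $\tau_{n+1}=0$ performs $\mathsf S(\alpha)$. Taking $\alpha=1$ and $\tau_{n+1}=t/(8\omega_{n+1})$ performs $\mathsf C(t)$. In both cases the required form of the last two iterates is restored.

If $|\alpha|>\phi$, write $\alpha$ as a product of $O(\log(2+|\alpha|))$ factors with moduli in $[1,\phi]$. The distance bound is then immediate, and the iterations are counted as in Lemma 3.1. □

**Theorem 3.2.** *Suppose that* (C1) *and* (C2) *hold and $\phi>1$. The whole sequence $\{b_n\}$ generated by Algorithm 3.2 converges to a point of $\Omega$, and $\phi_n(b_n-b_{n-1})\to0$. The bound (3.10) holds, with $B$ depending only on $\eta$ and on upper bounds for $L$ and $\operatorname{dist}(b_0,\Omega)$. In particular, if $\phi=\infty$, then $\min_{j\le n}\operatorname{res}(b_j)$ tends to zero R-linearly, with a ratio depending only on $m$.*

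*Proof.* Let $p_i$ be the base point of stage $i$, and put $\Delta_i=\operatorname{dist}(p_i,\Omega)$. Since $\|p_{i+1}-p_i\|\le i$, we have $\|p_i-b_0\|\le i^2$. Hence all stages from some index $i_0$ on are regular, with $i_0$ depending only on the stated quantities. The bound (3.10) follows as in Theorem 3.1.

Fix $b\in\Omega$. For large $i$ we have $\|p_i-b\|\le2^{2^i}$. Whether or not the base point moves, (3.8) then gives

$$\|p_{i+1}-b\|\le\|p_i-b\|+2i^{-2}.$$

Thus $\|p_i-b\|$ converges for every $b\in\Omega$, and $\{\Delta_i\}$ is bounded.

By (3.7), the test $\|x\|\le i$ is passed for all large $i$, so $\operatorname{res}(p_i)\to0$. A cluster point $\bar b$ of $\{p_i\}$ therefore lies in $\Omega$. Since $\|p_i-\bar b\|$ converges, $p_i\to\bar b$ and $\Delta_i\to0$.

By Lemmas 3.4 and 3.5, all points $a_n$ and $b_n$ of a regular stage lie within $5(\Delta_i+i^{-2})$ of $p_i$. Hence $a_n\to\bar b$ and $b_n\to\bar b$. It follows that $\phi_n(b_n-b_{n-1})=a_n-b_n\to0$. □

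**Remark 3.2.** Apart from the conversion to $\operatorname{res}$, the search uses only that $F$ is $1$-Lipschitz and satisfies (3.3). Let $T:\mathbb R^m\to\mathbb R^m$ be nonexpansive with a fixed point, and replace $d_n$ in (1.1) by $Ta_n$. Then $F(w)=\frac12(I-T)(p+w)$ has both properties, and $\tau_n=t/2$ performs $\mathsf C(t)$. Theorems 3.1 and 3.2 therefore hold with $\Omega=\operatorname{Fix}T$ and residual $\|b-Tb\|$.

For example, let $f$ be convex with an $L$-Lipschitz gradient and a minimizer. With $T=I-\nabla f/L$, the anchor-free iteration is Nesterov's two-step recursion [4]. Adaptive real momentum and steps in $[0,1/L]$ thus make its least gradient norm decrease R-linearly, with no growth condition on $f$.

## 4. Worst-Case Examples

Both examples have $\mathscr X=\mathbb R^m$ and a monotone operator, and they start from $b_0=b_1=0$. In this setting $\operatorname{res}(b)=\|Qb\|$ and $\upsilon_n=\lambda_nQg_n$.

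### 4.1. An example below the thresholds

**Example 4.1.** Let $\varepsilon\le1/4$, let $z$ be a unit vector, and let $U$ be the closed unit ball. Put $Qb=4\varepsilon P_U(b-z)$. This operator is monotone and $1$-Lipschitz, and it vanishes at $z$. If $\operatorname{res}(b)\le\varepsilon$, then $\|b\|\ge3/4$. Moreover,

$$\|d_n-a_n\|\le\eta\|a_n-g_n\|\le8\Lambda\varepsilon.$$

First suppose that $0\le\phi_n\le1/2$, and put $E_n=\max\{\|b_n\|,\|2b_n-b_{n-1}\|\}$. Both $a_n$ and $2a_n-b_n$ are convex combinations of $b_n$ and $2b_n-b_{n-1}$, so their norms are at most $E_n$. The identities

$$\begin{aligned}
b_{n+1}&=(1-\chi_n)a_n+\tau_n(d_n-a_n),\\
2b_{n+1}-b_n&=(1-\chi_n)(2a_n-b_n)-\chi_nb_n+2\tau_n(d_n-a_n)
\end{aligned}$$

give $E_{n+1}\le E_n+16\Lambda\varepsilon$. Hence $\operatorname{res}(b_n)\le\varepsilon$ forces

$$n\ge\frac{3}{64\Lambda\varepsilon}.\tag{4.1}$$

Next suppose that $\chi_n=0$ and $|\phi_n|\le1$. Then $\|b_{n+1}-b_n\|\le\|b_n-b_{n-1}\|+8\Lambda\varepsilon$, so $\|b_n\|\le4\Lambda\varepsilon n^2$. In this case $\operatorname{res}(b_n)\le\varepsilon$ forces

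$$n\ge\sqrt{\frac{3}{16\Lambda\varepsilon}}.\tag{4.2}$$

### 4.2. An example above the thresholds

We use a resisting oracle in the sense of [20]. With a finite cap, the iterates need logarithmically many steps to move appreciably away from a plane. The solution can be hidden from logarithmically many planes in succession.

**Example 4.2.** Put $r_j=16^{-j}$ and $J=\lfloor\frac14\log_{16}(1/\varepsilon)\rfloor$, so that $r_J\ge\varepsilon^{1/4}$. Given unit vectors $\nu_1,\dots,\nu_J$, set $c_0=0$ and $c_j=c_{j-1}+2r_j\nu_j$. Let $U_j$ be the open ball with centre $c_j$ and radius $r_j$. Define

$$\psi_j(b)=\min\Big\{1,\max\Big\{0,\,2-\frac{2\|b-c_{j-1}\|}{r_{j-1}}\Big\}\Big\},$$

$$G_j(b)=\sum_{l=1}^j\psi_l(b)(c_l-c_{l-1}),\qquad Q_jb=\sqrt\varepsilon\,\big(b-G_j(b)\big).$$

The closure of $U_j$ lies in the open ball of radius $r_{j-1}/2$ about $c_{j-1}$. So the balls are nested, and the closed shells on which the functions $\psi_l$ vary are pairwise disjoint. Each summand of $G_j$ is $1/4$-Lipschitz, and near any point at most one summand is nonconstant. Hence $G_j$ is $1/4$-Lipschitz. Also $\|G_j\|\le1$ and $G_j(c_j)=c_j$.

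For small $\varepsilon$, each $Q_j$ is therefore strongly monotone and $1$-Lipschitz, with its zero $c_j$ in the unit ball. Furthermore,

$$Q_Jb=Q_jb\quad\text{and}\quad\|Q_Jb\|\ge\tfrac34\sqrt\varepsilon\,r_J>\varepsilon,\qquad\forall b\notin U_j.\tag{4.3}$$

We now combine the two examples with the results of Section 3.

**Theorem 4.1.** *Fix $m\ge3$, $\eta\in(0,2)$, $\Lambda\ge1$ and the cap $\phi$. The following statements hold for all sufficiently small $\varepsilon$, with positive constants depending only on these data.*

(i) *For Mann-type rules with $\phi\le1/2$, one has $c\,\varepsilon^{-1}\le N(\varepsilon)\le C\varepsilon^{-2}$. For anchor-free rules with $\phi\le1$, one has $c\,\varepsilon^{-1/2}\le N(\varepsilon)\le C\varepsilon^{-2}$.*

(ii) *For Mann-type rules with $1/2<\phi<\infty$, and for anchor-free rules with $1<\phi<\infty$, one has $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.*

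(iii) *For either family with $\phi=\infty$, one has $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*Proof.* (i) The lower bounds are (4.1) and (4.2). For the upper bound, take $p=0$, $\lambda_n=1/2$, $\phi_n=\chi_n=0$ and $\tau_n=1/(8\omega_n)$. Then $b_{n+1}=b_n-F(b_n)$. For a solution $z$ in the unit ball, (3.3) gives

$$\|b_{n+1}-z\|^2\le\|b_n-z\|^2-\|F(b_n)\|^2.$$

Thus $\min_{n\le N}\|F(b_n)\|\le N^{-1/2}$, and the residual bound of Lemma 3.2 applies.

The upper bounds in (ii) and (iii) follow from Theorems 3.1 and 3.2. It remains to prove the lower bounds.

(ii) Fix any rule with $|\phi_n|\le\phi$. Put

$$A=3(1+2\phi),\qquad W=\big\lfloor\tfrac18\log_A(1/\varepsilon)\big\rfloor,\qquad\xi=\Lambda\sqrt\varepsilon,$$

and take $\varepsilon$ so small that $\xi\le1/4$ and $5\Lambda\varepsilon^{1/8}\le1$. Divide the first $JW$ iterations into $J$ blocks of length $W$.

When block $j$ begins, choose a unit vector $\nu_j$ orthogonal to the last two iterates. This is possible because $m\ge3$. Choose its sign so that $\langle\nu_j,c_{j-1}\rangle\ge0$. Then $\langle\nu_j,b\rangle>r_j$ for all $b\in U_j$. Run the block with the operator $Q_j$.

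Write $[b]=|\langle\nu_j,b\rangle|$ and $h_n=\max\{[b_{n-1}],[b_n]\}$. Since $\|G_j\|\le1$, we have $[\lambda_nQ_jb]\le\xi([b]+1)$. The map $\lambda_nQ_j$ has Lipschitz constant at most $5\xi/4<1/2$, so $0<\eta\omega_n\le4$ by Lemma 3.2. Therefore

$$[a_n]\le(1+2\phi)h_n,\qquad[g_n]\le2[a_n]+\xi,\qquad[d_n]\le[a_n]+4\xi([g_n]+1)\le3[a_n]+5\xi.$$

Each of $[a_n]$, $[g_n]$ and $h_{n+1}$ is thus at most $Ah_n+5\xi$. Since $h_n=0$ at the start of the block, every point $b\in\{a_n,g_n,b_n\}$ of the block satisfies

$$[b]\le5\xi A^W\le5\Lambda\varepsilon^{3/8}\le\varepsilon^{1/4}\le r_j.$$

All these points lie outside $U_j$. By (4.3), the run just constructed is the run of the rule on the single operator $Q_J$, and $\operatorname{res}(b_n)>\varepsilon$ for $n\le JW$. Hence $N(\varepsilon)>JW$.

(iii) List the points $b_1,a_1,g_1,b_2,a_2,g_2,\dots$. Each is determined by the operator values at earlier points of the list. When the $j$-th point $b$ appears, for $j\le J$, choose $\nu_j$ with $\langle\nu_j,b-c_{j-1}\rangle\le0$ and answer with $Q_jb$. Then $\|b-c_j\|\ge2r_j$, so $b\notin U_j$. By (4.3), all answers agree with $Q_J$, and none of the first $J$ points has residual at most $\varepsilon$. Thus $N(\varepsilon)>J/3$. □

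## 5. Conclusions

For Lipschitz pseudomonotone problems in a fixed dimension $m\ge3$ and bounded step sizes, the cap on the inertia decides what deterministic adaptive rules can achieve with (1.1). Mann-type rules have polynomial complexity up to $\phi=1/2$, complexity of order $\log^2(1/\varepsilon)$ for every larger finite cap, and complexity of order $\log(1/\varepsilon)$ without a cap. The anchor, introduced to select a solution, contributes to this speed: together with inertia above $1/2$, it can magnify a vector. Signed inertia with a cap above $1$ can replace it and also yields convergence of the whole sequence.

We do not know whether the exponential dependence on $m$ in (3.10) is necessary. The exact exponents below the thresholds, and the complexity of non-inertial rules with unbounded step sizes on this class, are also left open.

## References

[1] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Èkonom. i Mat. Metody 12 (1976), 747–756.

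[2] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[3] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996), 1814–1830.

[4] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983), 372–376.

[5] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

[6] Q.L. Dong, Y.J. Cho, L.L. Zhong, T.M. Rassias, Inertial projection and contraction algorithms for variational inequalities, J. Global Optim. 70 (2018), 687–704.

[7] B. Tan, X. Qin, Adaptive modified inertial projection and contraction methods for pseudomonotone variational inequalities, J. Appl. Numer. Optim. 4 (2022), 221–243.

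[8] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277–310.

[9] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. ICML, 2021.

[10] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[11] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[12] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: Efficient gradient methods for objectives with multiple scales, arXiv:2111.03137.

[14] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

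[15] T.L. Magnanti, G. Perakis, A unifying geometric solution framework and complexity analysis for variational inequalities, Math. Program. 71 (1995), 327–351.

[16] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[17] G. Gidel et al., Negative momentum for improved game dynamics, Proc. AISTATS, 2019.

[18] C.H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973), 525–532.

[19] K. Bringmann, C. Ikenmeyer, J. Zuiddam, On algebraic branching programs of small width, J. ACM 65 (2018), Article 32.

[20] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[21] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, Proc. SODA, 2020.

[22] P.H. Calamai, J.J. Moré, Projected gradient methods for linearly constrained problems, Math. Program. 39 (1987), 93–116.

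[23] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[24] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307–358.
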